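# A Short Proof of Convergence for the Squared-Variance Subspace Network

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The squared-variance network of Plumbley (c. 1994) is a linear network for principal subspace analysis, related to the learning rules of Oja (1982, 1989) and Williams (1985). Its main theorem concerns the averaged learning equation, with a nonsingular input covariance $\Sigma$ and an initial weight matrix of full row rank. It states that the weight matrix $W$ stays finite and of full row rank, and that $W\Sigma^{-1}W^T$ tends to the identity.

In this note we prove that theorem, under the same hypotheses, by following a single vector along a linear differential equation. One scalar quantity is conserved while the vector grows, and the theorem follows from these two facts. The argument also gives an explicit exponential rate.

## 2 The learning equation and earlier proofs

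Let $W(t)$ be a real $M\times N$ matrix, and let $\Sigma$ be a symmetric positive definite $N\times N$ matrix. The averaged learning equation is

$$\dot W = W\Sigma - WW^TW. \tag{1}$$

The substitution $V=W\Sigma^{-1/2}$ turns (1) into Oja's subspace flow $\dot V=V\Sigma-V\Sigma V^TV$, with $VV^T=W\Sigma^{-1}W^T$ (compare Wyatt & Elfadel, 1995). Proofs that Oja's flow makes its weights orthonormal therefore apply to (1) as well. Yan, Helmke & Moore (1994) proved this with exponential convergence, and Tsuzuki & Ohki (2025, Lemmas 6–8 and Theorem 9) give a recent and more general treatment. Min & Vidal (2025) give a closed-form solution of the Riccati equation associated with (1) itself.

Table 1 summarizes the two established approaches, together with the one taken here.

| Approach | Preservation of rank | Convergence |
|---|---|---|
| Lyapunov (Plumbley) | Differentiate a matrix cost function containing $(W\Sigma^{-1}W^T)^{-1}$ | Differentiate a second cost function, then apply a Lyapunov convergence argument |
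| Riccati (as in Tsuzuki & Ohki) | Solve a matrix Riccati equation, and check that its denominator is invertible | Find the singular values by block reduction, then use a cost function for the rate |
| This note | A solution of $\dot z=\Sigma z$ cannot shrink | A quadratic form is constant along a growing vector |

Table 1: Ingredients of the proofs.

Our argument has classical roots. The error matrix $I-W\Sigma^{-1}W^T$ is the one used by Plumbley. Equation (3) below is the usual adjoint, or integrating-factor, equation for the decay term in (1). The linear flow $\dot z=\Sigma z$ also underlies the Riccati solutions and the continuous QR algorithm (see Tsuzuki & Ohki, 2025). The simplification comes from applying these ideas to one vector, prescribed at the *final* time, so that no formula for the matrix solution is needed. We have not seen the theorem proved in this way before.

## 3 Convergence theorem

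Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm, and put

$$D = I - W\Sigma^{-1}W^T .$$

**Theorem 1** *Let $\Sigma$ be symmetric positive definite and let $W(0)W(0)^T$ be nonsingular, with smallest eigenvalues $\sigma>0$ and $\kappa>0$ respectively. Then the solution of (1) exists and is bounded on $[0,\infty)$, the matrix $WW^T$ is nonsingular at every time, and $W\Sigma^{-1}W^T\to I$. More precisely,*

$$\|D(t)\|\le \frac{\|D(0)\|}{g(t)},\qquad\text{where}\quad g(t)=1+\frac{\kappa}{\sigma}\left(e^{2\sigma t}-1\right). \tag{2}$$

**Proof** Fix a time $s\ge0$ up to which the solution exists, and a unit vector $v\in\mathbb R^M$. On $[0,s]$, let $u$ solve the linear equation

$$\dot u = WW^Tu,\qquad u(s)=v, \tag{3}$$

and put $z=W^Tu$. By uniqueness, $u(0)\neq0$. From (1) and (3),

$$\dot z=(\Sigma W^T-W^TWW^T)u+W^TWW^Tu=\Sigma z, \tag{4}$$

and hence

$$\frac{d}{dt}|u|^2=2|z|^2=\frac{d}{dt}\left(z^T\Sigma^{-1}z\right). \tag{5}$$

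Thus $u^TDu=|u|^2-z^T\Sigma^{-1}z$ is constant.

By (4), $\frac{d}{dt}|z|^2\ge2\sigma|z|^2$, so

$$|z(t)|^2\ge e^{2\sigma t}|z(0)|^2\ge\kappa e^{2\sigma t}|u(0)|^2>0. \tag{6}$$

In particular $W(s)^Tv=z(s)\ne0$. Inserting (6) in the first equality of (5) and integrating gives $1=|u(s)|^2\ge g(s)|u(0)|^2$. Therefore

$$|v^TD(s)v|=|u(0)^TD(0)u(0)|\le\|D(0)\|/g(s).$$

Since $v$ was arbitrary and $D$ is symmetric, $W(s)W(s)^T$ is nonsingular and (2) holds at time $s$. Finally, (2) gives $\|W\Sigma^{-1/2}\|^2=\|I-D\|\le1+\|D(0)\|$. So $W$ is bounded, and the solution continues for all $t\ge0$. **QED.**

This establishes everything that Plumbley's proof does. The wording of the original theorem can also be read as asserting that $WW^T$ itself has a limit. The original proof does not address this point, but it follows quickly from (2).

**Corollary 2** *Under the hypotheses of Theorem 1, $K=WW^T$ converges to a positive definite matrix. In particular, $K$ and $K^{-1}$ are both bounded on $[0,\infty)$.*

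**Proof** Equation (1) gives

$$\dot K=2(W\Sigma W^T-K^2),\qquad \dot W\Sigma^{-1}\dot W^T=W\Sigma W^T-K^2-KDK,$$

so $\dot K-2KDK=2\dot W\Sigma^{-1}\dot W^T$ is positive semidefinite. Since $K$ is bounded and $D$ decays exponentially, $\int_0^\infty KDK\,dt$ converges absolutely. For each fixed $v$, the function

$$v^TK(t)v-2\int_0^t v^TKDKv\,d\tau$$

is then nondecreasing and bounded. Hence $v^TKv$ converges, and by polarization so does $K$. Since $K\succeq\sigma W\Sigma^{-1}W^T\to\sigma I$, the limit is positive definite. **QED.**

## 4 Interpretation and examples

The vectors in the proof are signals in Plumbley's backward-forward pass. A signal $u$ placed at the outputs travels backward to give $z=W^Tu$, and then forward to give $Wz=\dot u$. Accumulating this returned signal cancels the cubic term of the learning rule exactly, which is the content of (4).

The bound (2) can be attained. Take a single output and $W(0)=\sqrt\kappa\,q^T$, where $q$ is a unit eigenvector of $\Sigma$ with eigenvalue $\sigma$. Substitution in (1) confirms that

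$$W(t)=\sqrt{\kappa e^{2\sigma t}/g(t)}\;q^T,\qquad D(t)=D(0)/g(t).$$

These weights stay along a direction of least variance. Selection of the *principal* subspace therefore needs a further condition on $W(0)$. It is not part of Plumbley's theorem, and we do not treat it here.

The brevity of the proof does not depend on the symmetry of $\Sigma$. Tsuzuki & Ohki consider $\dot U=(I-UU^T)AU$, where $U(0)$ has full column rank and the symmetric part of $A$ is positive definite. In that setting, take $\dot u=U^TAUu$ and $z=Uu$. Then

$$\dot z=Az,\qquad \frac{d}{dt}|u|^2=2z^TAz=\frac{d}{dt}|z|^2,$$

so $u^T(I-U^TU)u$ is constant. Let $\sigma$ and $\kappa$ now be the smallest eigenvalues of $(A+A^T)/2$ and $U(0)^TU(0)$. Then (6) still holds, and $\frac{d}{dt}|u|^2\ge2\sigma|z|^2$. The same steps show that $U$ keeps full rank, and that (2) holds with $D=I-U^TU$ and $g(t)=1+\kappa(e^{2\sigma t}-1)$.

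## 5 Conclusions

For a positive definite input covariance and initial weights of full row rank, the convergence theorem for the averaged squared-variance rule follows from the two identities (4) and (5). Beyond elementary linear algebra, the proof uses only the basic existence, uniqueness and continuation facts for differential equations. It needs no inverse of a time-dependent matrix, no Riccati solution and no Lyapunov convergence theorem.
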